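# Controller Order versus Communication in Cooperative Tracking by Linear Time-Invariant Regulators: Exact Exponents for Strings and Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed regulators usually place a copy of the exosystem in every agent. We determine how many controller states are actually needed. We consider strictly proper linear agents of bounded dimension, each with one input and one regulated output, under the standard solvability assumptions. They track a common reference generated by an exosystem of order $q$ that only one agent measures. The regulators are linear and time-invariant, need not be robust, and pass at most $c$ scalar signals between any two neighbors. On a string or ring of at least $q+2$ agents and for fixed $c$, the largest controller order has the optimal value $\Theta(q^{1/(\lfloor c/2\rfloor+1)})$, and the mean order has the optimal value $\Theta(q^{1/(c+1)})$. Without a limit on $c$, both are $\Theta(\log q)$. This holds for every such exosystem and group of agents. For identical or minimum-phase agents, the upper bounds hold on every rooted graph. For general agents they do not: distinct unstable zeros on a directed tree can force a largest order proportional to $q/c+\sqrt q$, and this order always suffices.

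## I. Introduction

Vehicle platoons and groups of cooperating machines often have to follow a signal that is known to a single member. The others learn about it from their neighbors. This takes two resources, namely states in the controllers and signals on the communication links. When the reference is rich, for instance a periodic profile with hundreds of harmonics, its model accounts for nearly all states of the usual controllers. We ask whether each agent needs this model, and how far additional communication can replace it.

### A. Related Work

The internal model principle requires a robust regulator to contain a model of the exosystem [2]. Its counterpart for diffusively coupled networks requires a common internal model in all controlled agents [3]. Cooperative output regulation is commonly solved by a distributed observer, in which every uninformed agent stores and transmits an estimate of the whole exosystem state [4]. Later designs dispense with knowledge of the graph [5] or shorten the messages [6], but keep the model at every agent.

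Seyboth, Ren and Allgöwer [1] lower the controller order by separating a global exosystem from local ones. They also introduce a coupling that synchronizes the transients of the agents. Each uninformed agent still estimates all $q$ global states. Their problem statement, however, admits arbitrary linear regulators in which neighbors exchange states and measurements without instantaneous forwarding. It asks neither for robustness nor for diffusive couplings, so the necessity results of [2], [3] do not apply. We work in this class.

Minimal orders have been studied for regulators of a single plant [7] and for a single functional observer [8], [9]. For networks, reduced-order observers are given in [10] and functional observers in [11], and the order of a distributed integral controller is adapted online in [12]. We know of no published design for the problem of [1] whose order is sublinear in $q$, and of no lower bound for its class of regulators.

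Several of our tools come from other areas. The construction adapts checkpointing for the reversal of a computation [13], with the work spread evenly as in hash chain traversal [14]. The lower bounds use minimal polynomial bases [15]. Following their degrees along the network is suggested by the parametric geometry of numbers [16]. The summation over scales in the logarithmic bound resembles the wire length estimates for clock trees in [17].

### B. Contribution

All results concern the setting of Section III: linear time-invariant regulators, strictly proper agents of bounded dimension with scalar input and regulation error, and a common reference.

First, we construct regulators that pass at most $c$ scalar signals between neighbors. One has largest order $O(c\,q^{1/(\lfloor c/2\rfloor+1)})$, and another has mean order $O(c\,q^{1/(c+1)})$. With $O(\log q)$ signals, $O(\log q)$ states per agent suffice. The construction applies to arbitrary agents on strings and rings, and to identical or minimum-phase agents on every rooted graph. For identical agents, the transient synchronization of [1] can be added at the price of one signal per edge.

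Second, and this is the main result, we prove that both exponents and the logarithm are optimal on strings and rings with at least $q+2$ agents. The links may be bidirectional, and no genericity is assumed. Thus with one signal per link some agent needs order proportional to $q$. Two signals reduce this to $q^{1/2}$, a third does not improve the exponent, and four reduce it to $q^{1/3}$.

Third, we show that the restriction on the agents cannot be dropped on general graphs. In the worst case over all rooted graphs and all agents, the optimal largest order is $\Theta(q/c+\sqrt q)$. The obstruction consists of distinct unstable zeros on different branches of a directed tree.

### C. Outline

Section II collects facts on polynomial matrices, and Section III states the problem. The regulators are constructed in Section IV. Section V proves the matching lower bounds. Section VI treats non-identical agents with unstable zeros, and Section VII concludes.

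## II. Preliminaries

The degree of a rational function is the degree of its numerator minus that of its denominator. The degree of a vector is the largest degree of its entries. Independence of polynomial rows is understood over $\mathbb R(s)$. A *filter* is a proper transfer function with a Hurwitz realization. We fix $\alpha>0$ and write $p=s+\alpha$.

We use the following standard facts. For the first three, see [15] and [18, Ch. 6].

**F1)** A polynomial matrix with independent rows can be transformed by unimodular row operations so that its row degrees add up to the largest degree of its maximal minors.

**F2)** Any polynomial matrix can be transformed by unimodular row operations into $\begin{bmatrix}X\\0\end{bmatrix}$ with $X$ of full row rank.

**F3)** For real matrices $\Phi\in\mathbb R^{n\times n}$ and $C$, there are polynomial matrices $D$ and $P$ such that $D$ is nonsingular, $DC=P(sI-\Phi)$, and the row degrees of $[D\;\;P]$ add up to at most $n$.

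**F4)** The proper rational functions form a principal ideal domain $\mathcal O$ with $\mathcal O/s^{-1}\mathcal O=\mathbb R$. Hence a finitely generated $\mathcal O$-submodule $\Lambda$ of an $\mathbb R(s)$-vector space is free. The real vector space $\overline\Lambda=\Lambda/s^{-1}\Lambda$ has the same dimension as the $\mathbb R(s)$-span of $\Lambda$.

## III. Problem Setup

### A. Agent Models

Agent $k\in\{1,\dots,N\}$ is given by

$$
\begin{aligned}
\dot x_k&=A_kx_k+B_ku_k+B_k^\ell d_k^\ell,\\
y_k&=C_kx_k+D_k^\ell d_k^\ell,\\
e_k&=C_k^ex_k+D_k^{e\ell}d_k^\ell-Rd .
\end{aligned}\tag{1}
$$

The input $u_k$ and the error $e_k$ are scalar, while the measurement $y_k$ may be a vector. We fix an integer $\beta$ with $\dim x_k+\dim d_k^\ell\le\beta$ for all $k$.

The *zeros* of agent $k$ are the roots of

$$b_k(s)=C_k^e\operatorname{adj}(sI-A_k)B_k .$$

A zero is *unstable* if its real part is nonnegative, and an agent without unstable zeros is *minimum phase*. The agents are *identical* if $(A_k,B_k,C_k^e)$ does not depend on $k$.

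### B. External Signals

The common reference $Rd$ and the local signals are generated by

$$\dot d=Sd,\qquad \dot d_k^\ell=S_k^\ell d_k^\ell .$$

Here $d\in\mathbb R^q$ with $q\ge2$, the pair $(R,S)$ is observable, and all eigenvalues of $S$ and $S_k^\ell$ have nonnegative real part.

Let $\chi$ be the characteristic polynomial of $S$. Every scalar linear function of $d$ equals $Rg(S)d$ for a unique element $g$ of

$$\mathcal M=\mathbb R[s]/(\chi).$$

We identify the signal with $g$. The reference is then $1$, and differentiation is multiplication by $s$. Hurwitz polynomials are invertible in $\mathcal M$, and a filter $T$ with steady-state input $g$ has steady-state output $Tg$.

### C. Information Structure

The agents communicate over a directed graph $\mathcal G$, and $\mathcal N_k$ denotes the set of in-neighbors of agent $k$. A distributed regulator has the form

$$
\begin{bmatrix}\dot z_k\\u_k\end{bmatrix}
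=G_k\begin{bmatrix}z_k\\y_k\end{bmatrix}+\sum_{j\in\mathcal N_k}E_{kj}m_{kj},
\qquad
m_{kj}=M_{kj}\begin{bmatrix}z_j\\y_j\end{bmatrix},\tag{2}
$$

with constant real matrices. The vector $m_{kj}$ is the message from $j$ to $k$. The regulator has *width* $c\ge1$ if at most $c$ scalar signals pass between any two agents, both directions counted together. Without a limit on the width, (2) is the class of [1].

A *string* has the edges $(k,k+1)$ for $1\le k<N$. A *ring* also has the edge $(N,1)$. In both cases, any of the reversed edges may be present.

### D. The Distributed Output Regulation Problem

**Problem 1.** Find a regulator (2) with the following properties.

**P1)** The closed loop is asymptotically stable when all external signals vanish.

**P2)** For all initial conditions, $e_k(t)\to0$ for every $k$.

We measure a solution by its largest and its mean order,

$$n_{\max}=\max_k\dim z_k,\qquad n_{\rm av}=\frac1N\sum_k\dim z_k .$$

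### E. List of Assumptions

The following assumptions hold throughout.

**Assumption 1.** Each pair $(A_k,B_k)$ is stabilizable, and the state $(x_k,d_k^\ell)$ is detectable from $y_k$.

**Assumption 2.** For each $k$ there are $\Pi_k^\ell,\Gamma_k^\ell$ with

$$A_k\Pi_k^\ell+B_k\Gamma_k^\ell+B_k^\ell=\Pi_k^\ell S_k^\ell,\qquad C_k^e\Pi_k^\ell+D_k^{e\ell}=0 .$$

**Assumption 3.** No $b_k$ vanishes at an eigenvalue of $S$.

**Assumption 4.** Agent 1 is the root of a spanning tree of $\mathcal G$. In (2), its measurement $y_1$ is augmented by $d$.

These are the assumptions of [1], specialized to (1). Assumptions 1 and 2 let each agent deal with its local signals. Assumption 3 makes $b_k$ invertible in $\mathcal M$ and takes the place of the regulator equations for $d$. Assumption 4 lets information about $d$ reach every agent.

## IV. The Distributed Regulator

We first note that each agent needs only one scalar function of $d$. Choose $F_k$ such that $a_k(s)=\det(sI-A_k+B_kF_k)$ is Hurwitz. Let $(\hat x_k,\hat d_k^\ell)$ be the state of a stable Luenberger observer driven by $u_k$ and $y_k$. It has at most $\beta$ states.

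**Lemma 1.** *Suppose that a cascade of filters driven by $d$ supplies each agent with a signal $v_k$ whose steady state is $a_k/b_k\in\mathcal M$. Then the control law*

$$u_k=-F_k\hat x_k+(\Gamma_k^\ell+F_k\Pi_k^\ell)\hat d_k^\ell+v_k\tag{3}$$

*achieves P1) and P2).*

*Proof.* Let $\Pi_kd$ and $\Gamma_kd$ be the signals $\operatorname{adj}(sI-A_k)B_k/b_k$ and $\det(sI-A_k)/b_k$. Then $\Pi_kS=A_k\Pi_k+B_k\Gamma_k$ and $C_k^e\Pi_k=R$. By the matrix determinant lemma, $(\Gamma_k+F_k\Pi_k)d$ is the signal $a_k/b_k$.

Put $\epsilon_k=x_k-\Pi_kd-\Pi_k^\ell d_k^\ell$. Then $e_k=C_k^e\epsilon_k$, and $\dot\epsilon_k-(A_k-B_kF_k)\epsilon_k$ is a linear function of the observer error and the filter transients. Both decay exponentially, which proves P2). For vanishing external signals, the same argument shows that all states tend to zero. ∎

The next lemma distributes such signals along a directed string with positions $0,1,2,\dots$. Position 0 knows $d$ and can send any element of $\mathcal M$. By (2), every other position must send strictly proper filtered versions of what it receives. For its own use it may apply proper filters.

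**Lemma 2.** *Let $g\in\mathcal M$. Let $T_1,T_2,\dots$ be strictly proper filters of order at most $\theta$ that are invertible in $\mathcal M$. With width $c$, each position $h\ge1$ can be supplied with $g/T_h$ in either of the following ways.*

*(i) Every position has at most $6\theta(j+1)q^{1/(j+1)}$ states, where $j=\lfloor c/2\rfloor$.*

*(ii) For every $n$, the positions $1,\dots,n$ have at most $6\theta c\,q^{1/(c+1)}$ states on average.*

*Proof.* For $\lambda\ge h$ define

$$[h,\lambda]=\frac{g}{T_hT_{h+1}\cdots T_\lambda}\in\mathcal M,$$

and call $\lambda$ the *label* of this signal. Position $h$ needs $[h,h]$. We use three operations.

*Readout.* From $[h,\lambda]$, position $h$ obtains $[h,h]$ through the filter $T_{h+1}\cdots T_\lambda$. This takes at most $\theta(\lambda-h)$ states.

*Passing on.* From $[h,\lambda]$, position $h$ can send $[h+1,\lambda']$ for any $h<\lambda'\le\lambda$. It uses the strictly proper filter $T_hT_{\lambda'+1}\cdots T_\lambda$, which has at most $\theta(1+\lambda-\lambda')$ states.

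*Renewal.* Every element of $\mathcal M$ has the form $P/p^q$ with $\deg P<q$. So one position with $q$ states can change a label arbitrarily. This work can be shared by $M$ consecutive positions with $2L+1$ states each, provided that $2LM\ge q$. To do so, write the required multiplier as $P/p^{M(2L+1)}$ with $\deg P<q$. Split $P$ into at most $LM$ real factors of degree at most two. Each position takes at most $L$ of them, over the denominator $p^{2L+1}$.

For an integer $L\ge2$, a *block of level $i$* is a set of positions $\{aL^i+1,\dots,(a+1)L^i\}$. Let $\lambda_i(h)$ be the last position of the level-$i$ block containing $h$.

(i) If $j=0$, position $h$ receives $[h,h]$ and renews it to $[h+1,h+1]$ with $q$ states. Now let $j\ge1$, and let $L$ be the least even positive integer with $L^{j+1}\ge q$. Then $L\le2q^{1/(j+1)}$. Each level $i=1,\dots,j$ uses two signals per link to maintain the following property:

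> Position $h$ receives $[h,\lambda_i(h)]$. If $h$ lies in the second half of its level-$i$ block, it also receives $[h,\lambda_i(h)+L^i]$.

The first signal is passed on within the block with unchanged label. The second is prepared during the first half of the block. It is then passed on with unchanged label and becomes the first signal of the next block. Position 0 provides the first signals of the initial blocks.

It remains to describe the preparation, which starts at the first position $h$ of the block. For $i=j$, it is a renewal of $[h,\lambda_j(h)]$ shared by $M=L^j/2$ positions. For $i<j$, it starts from the label $\lambda_{i+1}(h+L^i)$. This label reaches $h$ on level $i+1$. Indeed, either it equals $\lambda_{i+1}(h)$, or it equals $\lambda_{i+1}(h)+L^{i+1}$ and $h$ lies in the second half of its level-$(i+1)$ block. It exceeds the desired label $\lambda_i(h)+L^i$ by a nonnegative amount less than $L^{i+1}$. Hence each of the $L^i/2$ positions has to lower it by at most $2L$.

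Each position reads out its own signal from level 1. Its number of states is at most

$$\theta\big(L-1+j(2L+2)\big)\le3\theta(j+1)L .\tag{4}$$

(ii) Let $L=\lceil q^{1/(c+1)}\rceil$, and send $[h,\lambda_i(h)]$ for $i=1,\dots,c$ to position $h$. Readout and passing on take at most $\theta L+\theta c$ states per position. The last position of a level-$c$ block renews the level-$c$ signal with $q$ states. For $i<c$, the last position of a level-$i$ block derives its outgoing level-$i$ signal from its outgoing level-$(i+1)$ signal, by lowering the label. This takes at most $\theta L^{i+1}$ states.

The additional cost of level $i$ arises only at multiples of $L^i$. The average is therefore at most

$$\theta L+\theta c+q/L^c+(c-1)\theta L\le3\theta cL\le6\theta c\,q^{1/(c+1)}.\qquad∎$$

**Theorem 1.** *Suppose that one of the following holds:*

*(a) $\mathcal G$ contains a directed path that starts at agent 1 and visits all agents;*

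*(b) all agents are minimum phase;*

*(c) the agents are identical.*

*Then, for each $c\ge1$, Problem 1 has a solution of width $c$ with*

$$n_{\max}\le9\beta\,(\lfloor c/2\rfloor+1)\,q^{1/(\lfloor c/2\rfloor+1)},$$

*and a solution of width $c$ with*

$$n_{\rm av}\le9\beta c\,q^{1/(c+1)} .$$

*In particular, width $2\lceil\log_2q\rceil-1$ allows $n_{\max}\le18\beta\lceil\log_2q\rceil$.*

*Proof.* In case (a), number the agents by their positions on the path. Apply Lemma 2 with $g=1$, $T_h=b_h/p^\beta$ and $\theta=\beta$. Position $h$ obtains $p^\beta/b_h$ and applies the filter $a_h/p^\beta$.

In cases (b) and (c), take $T_h=1/p$ and $\theta=1$, so that all positions obtain the same signal $pg$. Choose a spanning tree rooted at agent 1, and let each agent at depth $h$ act as position $h$. In case (b), take $pg=p^\beta$ and let agent $k$ apply the filter $a_k/(b_kp^\beta)$. In case (c), use the same $F_k$ for all agents and take $pg=a_k/b_k$.

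Agent 1 forms $v_1$ directly from $d$. In all cases Lemma 1 applies, and the observer and the last filter add at most $3\beta$ states. This proves the bound on $n_{\max}$, and the bound on $n_{\rm av}$ in case (a).

For the mean order on a tree, let depth $h\ge1$ act as position $h+h_0$, with $h_0$ uniformly distributed on $\{0,\dots,L^c-1\}$. Each agent then lies at the end of a level-$i$ block with probability $L^{-i}$. So the estimate in Lemma 2(ii) bounds its expected number of states, and some value of $h_0$ achieves the bound. ∎

**Remark 1 (Transient synchronization).** For identical agents, add to (3) the term $H\sum_{j\in\mathcal N_k}(\eta_j-\eta_k)$, where $\eta_k=\hat x_k-\Pi_k^\ell\hat d_k^\ell$. Since $\Pi_k$ does not depend on $k$, this term equals $H\sum_j(\epsilon_j-\epsilon_k)$ up to observer errors. With the Laplacian $L_{\mathcal G}$ we obtain

$$\dot\epsilon=\big(I\otimes(A-BF)-L_{\mathcal G}\otimes BH\big)\epsilon+\text{observer and filter transients},$$

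as in [1, Theorem 4]. Suppose that $\alpha>\gamma>0$ and that the observers decay faster than $\gamma$. Suppose also that $A-BF-\mu BH+\gamma I$ is stable for every nonzero eigenvalue $\mu$ of $L_{\mathcal G}$. Then Problem 1 is still solved, and the differences $\epsilon_j-\epsilon_k$ decay at rate $\gamma$. The coupling needs one more scalar signal per edge and no further states.

**Example 1.** Consider a platoon of double integrators of any length. Let the reference be a ramp plus 199 harmonics, so that $q=400$. The distributed observer uses 400 states per follower and 400 signals per edge. By (4), it can be replaced by 61 states and two signals ($j=1$, $L=20$), or by 43 states and four signals ($j=2$, $L=8$).

## V. Lower Bounds: Strings and Rings

A *segment* consists of $q+2$ distinct agents, placed at positions $0,\dots,q+1$, such that for $1\le h\le q$ the agent at position $h$ is not agent 1 and receives messages only from positions $h-1$ and $h+1$. Strings and rings with $N\ge q+2$ contain a segment, and so do directed trees of depth greater than $q$.

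Fix a segment and any solution of Problem 1 of width $c$, and set the local signals to zero. Let $w_h\ge1$ be the dimension of the combined state $(x,z)$ at position $h$. It exceeds the controller order by at most $\beta$. *Link* $h$, for $0\le h\le q$, joins positions $h$ and $h+1$. After adding zero messages, each link carries exactly $c$ signals.

By P1), the closed loop has a steady state in which all variables are linear functions of $d$. No nonzero function of this kind tends to zero for all $d(0)$. So P2) implies that every *regulated output* $C_k^ex_k$ equals $1\in\mathcal M$ in this steady state. Let $f_h\in\mathcal M^c$ be the steady state of the signals on link $h$.

For links $i<j$, the positions $i+1,\dots,j$ form a strictly proper system $\Sigma_{ij}$ of order $w_{i+1}+\dots+w_j$. Its inputs are the inward signals on links $i$ and $j$. Its outputs are the outward signals on these links and the regulated outputs of its agents. Its state matrix is block tridiagonal, and the inputs enter only the first and the last block. This gives the following property.

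**(D)** If $j-i\ge2\delta+1$, the transfer function of $\Sigma_{ij}$ to the regulated output at position $i+\delta+1$ has degree at most $-\delta-1$.

### A. Relations among the Signals on a Link

A *relation* of $f\in\mathcal M^c$ is a polynomial row $(l_0,l')$ of length $c+1$ with $l_0+l'f=0$ in $\mathcal M$. Let $K_t(f)$ be the least sum of the degrees of $t$ independent relations. Then $0=K_0\le K_1\le\dots\le K_{c+1}$. We regard $K_t(f_h)$ as a function of the link $h$.

**Lemma 3.** *(i) Let the rows of $Z$ be $t$ independent relations whose degrees add up to at most $\delta<q$. Then there is a polynomial vector $\xi=(\xi_0,\xi')$ with $Z\xi=0$, $\xi_0\ne0$ and $\deg\xi\le\delta$.*

*(ii) $K_{c+1}(f)=q$ for every $f$.*

*Proof.* (i) For $t=0$ take $\xi=(1,0)$. Let $t\ge1$. Modulo $\chi$, the first column of $Z$ is a polynomial combination of the other columns. If those columns had rank less than $t$, all $t\times t$ minors of $Z$ would be divisible by $\chi$. This is impossible, since some minor is nonzero and all have degree at most $\delta<q$. So some $t\times t$ minor that avoids the first column is nonzero. Take it as $\xi_0$. Cramer's rule completes it to a kernel vector whose entries are zero or, up to sign, minors of $Z$.

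(ii) A nonsingular $Z$ has no kernel, so (i) gives $K_{c+1}\ge q$. Represent $f$ by polynomials. The rows of $\begin{bmatrix}\chi&0\\-f&I\end{bmatrix}$ are relations, and their determinant is $\chi$. Now F1) gives $K_{c+1}\le q$. ∎

The following lemma is the main step. It says that a large gap between $K_t$ and $K_{t+1}$ cannot persist along the segment. A *run* is a set of consecutive links. We put

$$\kappa=3(c+4).$$

**Lemma 4.** *Let $0\le t\le c$ and $\delta\ge\tau\ge1$ be integers, and let $J$ be a run of $\kappa\delta$ links. Suppose that $\Sigma_{ij}$ has order at most $V$ whenever $i,j\in J$ and $0<j-i\le\tau$. If $K_{t+1}>2\delta+V$ on $J$, then $K_t>\delta$ on some run of $\tau$ links in $J$.*

*Proof.* Call a link of $J$ *marked* if $K_t\le\delta$ there. Suppose that every run of $\tau$ links in $J$ contains a marked link. Then consecutive marked links are at most $\tau$ apart. Lemma 3(ii) implies $\delta<q$.

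For each marked link $i$, choose a matrix $Z_i$ of $t$ independent relations of $f_i$ with degree sum at most $\delta$. Let $\mathcal S_i\subset\mathbb R(s)^{c+1}$ be its kernel. It has dimension $r=c+1-t$.

A *formal solution* between two links assigns elements of $\mathbb R(s)$ to the states between them, to the signals on these and all intermediate links, and to one further variable $\zeta$. It must satisfy the equations of the agents in between, with $s$ in place of differentiation, and all their regulated outputs must equal $\zeta$. Its *value* at a link is the vector formed by $\zeta$ and the $c$ signals on that link.

*Step 1: Extension.* Let $i<j$ be consecutive marked links. We claim that every element of $\mathcal S_i$ is the value at $i$ of a formal solution between $i$ and $j$ whose value at $j$ lies in $\mathcal S_j$.

Let $(\Phi,\Psi,C)$ be the state, input and output matrices of $\Sigma_{ij}$, and take $D,P$ from F3). The state equations imply

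$$D\cdot\text{outputs}=P\Psi\cdot\text{inputs},\tag{5}$$

both in $\mathcal M$ and over $\mathbb R(s)$. Over $\mathbb R(s)$, (5) describes exactly the input-output pairs of $\Sigma_{ij}$.

Replace all regulated outputs in (5) by $\zeta$, and append the rows of $Z_i$ and $Z_j$. The result is a polynomial system in $\zeta$ and the signals on links $i$ and $j$. It is satisfied in $\mathcal M$ by $(1,f_i,f_j)$. Keep a maximal independent set of its rows. Their degrees add up to at most $2\delta+V$, so all maximal minors have at most this degree. By F2), unimodular row operations bring the system to the form

$$\begin{bmatrix}X&Y\\0&Z\end{bmatrix},$$

where the first block column belongs to the signals on link $j$ and $X$ has full row rank.

The rows of $Z$ are independent relations of $f_i$. The product of a nonzero maximal minor of $X$ with any maximal minor of $Z$ is a maximal minor of the whole matrix. Hence the maximal minors of $Z$ have degree at most $2\delta+V<K_{t+1}(f_i)$. By F1), $Z$ has at most $t$ rows.

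Since $X$ has full row rank, the values at $i$ of the solutions over $\mathbb R(s)$ fill $\ker Z$. This space has dimension at least $r$ and is contained in $\mathcal S_i$, so it equals $\mathcal S_i$. This proves the claim. The same argument applies with $i$ and $j$ exchanged.

Let $\mathcal S$ be the space of formal solutions between the first and the last marked link whose value at each marked link $i$ lies in $\mathcal S_i$. By repeated extension in both directions, $\mathcal S$ projects onto every $\mathcal S_i$.

*Step 2: A dimension that must increase.* After a marked link $h$, there is another one among the $\tau$ links starting at $h+2\delta+1$, as long as these lie in $J$. Since $2\delta+\tau\le3\delta$, we can choose marked links $h_0<\dots<h_{c+3}$ with gaps of at least $2\delta+1$.

Regard $\zeta$ and the link signals as linear functionals on $\mathcal S$. Let $\Lambda_i$ be the $\mathcal O$-module generated by $\zeta$ and the signals on link $h_i$. By Step 1 and F4), $\dim\overline\Lambda_i=r$. Let $U_i^\pm$ be the kernel of the natural map

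$$\overline\Lambda_i\longrightarrow\overline{\Lambda_i+\Lambda_{i\pm1}} .$$

The images of $\overline\Lambda_{i-1}$ and $\overline\Lambda_i$ span $\overline{\Lambda_{i-1}+\Lambda_i}$, which has dimension at least $r$. Therefore

$$\dim U_{i-1}^++\dim U_i^-\le r.\tag{6}$$

Let $1\le i\le c+2$. Each generator of $\Lambda_i$ is an output of $\Sigma_{h_{i-1}h_i}$ or of $\Sigma_{h_ih_{i+1}}$. These systems are strictly proper, so the generator lies in $s^{-1}(\Lambda_i+\Lambda_{i-1})$ or in $s^{-1}(\Lambda_i+\Lambda_{i+1})$. Thus $U_i^-+U_i^+=\overline\Lambda_i$.

We show that this sum is not direct. By Lemma 3(i) and Step 1, some element of $\mathcal S$ has at $h_i$ a polynomial value of degree at most $\delta$ with $\zeta\ne0$. On this element, every member of $\Lambda_i$ takes a value of degree at most $\delta$, whereas $s^{\delta+1}\zeta$ does not. So there is a largest integer $\nu$ with $s^\nu\zeta\in\Lambda_i$, and $0\le\nu\le\delta$. The class of $s^\nu\zeta$ in $\overline\Lambda_i$ is nonzero.

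By (D), $s^{\delta+1}\zeta$ belongs to both $\Lambda_i+\Lambda_{i-1}$ and $\Lambda_i+\Lambda_{i+1}$. Then so does $s^{\nu+1}\zeta$. Hence the class of $s^\nu\zeta$ lies in $U_i^-\cap U_i^+$, and

$$\dim U_i^-+\dim U_i^+\ge r+1.\tag{7}$$

From (6) and (7), $\dim U_i^+\ge\dim U_{i-1}^++1$ for $i=1,\dots,c+2$. This gives $\dim U_{c+2}^+\ge c+2>r$, a contradiction. ∎

### B. The Optimal Exponents

**Theorem 2.** *For every segment and every solution of Problem 1 of width $c$,*

$$\max_{1\le h\le q}w_h\ \ge\ \kappa^{-2}\,q^{1/(\lfloor c/2\rfloor+1)},\tag{8}$$

$$\frac1q\sum_{h=1}^qw_h\ \ge\ \tfrac18\,\kappa^{-1-c/2}\,q^{1/(c+1)} .\tag{9}$$

*Regardless of the width,*

$$\frac1q\sum_{h=1}^qw_h\ \ge\ \tfrac18\log_2q .\tag{10}$$

*Proof of (8).* Let $w=\max_hw_h$, and let $n\ge1$ be an integer. Apply Lemma 4 with $\tau=n$ and $V=wn$, once with $\delta=wn$ and once with $\delta=n$. In both cases $2\delta+V\le\kappa wn$. We obtain two implications.

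- (A) If $K_{t+1}>\kappa wn$ on a run of $\kappa wn$ links, then $K_t>wn$ on a run of $n$ links.
- (B) If $K_{t+1}>\kappa wn$ on a run of $\kappa n$ links, then $K_t>n$ on a run of $n$ links.

The conclusion of each has the form of the hypothesis of the other. Step (A) divides the length of the run by $\kappa w$, and step (B) divides it by $\kappa$.

Put $Q=\kappa^{c+1}w^{\lfloor c/2\rfloor+1}$ and suppose that $Q<q$. By Lemma 3(ii), $K_{c+1}>Q$ on a run of $Q$ links. Apply (A), (B), (A), and so on, $c+1$ times in all. Exactly $\lfloor c/2\rfloor+1$ of these steps are of type (A), so all run lengths are integers. We end with a link on which $K_0>0$, which is impossible. Hence $Q\ge q$. Since $c+1\le2(\lfloor c/2\rfloor+1)$, this gives (8).

*Proof of (9).* Give link $h\ge1$ the weight $w_h$. For positive integers $n$ and $\omega$, let $\mathsf P(t,n,\omega)$ be the statement that $K_t>n$ on some run of $n$ such links with total weight at most $\omega n$. We claim that

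$$\mathsf P(t+1,\,2\kappa\omega n,\,\omega)\ \Longrightarrow\ \mathsf P(t,\,n,\,\kappa\omega).\tag{11}$$

Split the given run into $2\omega$ runs of $\kappa n$ links. The lightest has weight at most $V=\kappa\omega n$. On it, $K_{t+1}>2\kappa\omega n\ge2n+V$. Lemma 4 with $\delta=\tau=n$ now gives (11).

Let $w$ be the left side of (9), rounded up. Put

$$Q=\prod_{i=0}^c2\kappa\,(2w\kappa^i)=(4w\kappa^{1+c/2})^{c+1},$$

and suppose that $Q<q$. The links $1,\dots,q$ contain at least $q/(2Q)$ disjoint runs of $Q$ links. The lightest of them shows that $\mathsf P(c+1,Q,2w)$ holds. Applying (11) $c+1$ times again gives $K_0>0$. Hence $Q\ge q$. Since $w$ is at most twice the left side of (9), the bound follows.

*Proof of (10).* Let $\mathcal V_h\subset\mathcal M$ be the real span of the steady states of the $w_h$ state variables at position $h$. Then $1\in\mathcal V_h$, and

$$s\mathcal V_h\subset\mathcal V_{h-1}+\mathcal V_h+\mathcal V_{h+1}\qquad(1<h<q).$$

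For a set $I$ of $2^i$ consecutive positions in $\{1,\dots,q\}$ with $i\ge1$, put $\mathcal V_I=\sum_{h\in I}\mathcal V_h$. Starting from the middle of $I$, we find that $\mathcal V_I$ contains $1,s,\dots,s^{2^{i-1}-1}$. These elements are independent over $\mathbb R$.

Let $n=\lfloor\log_2q\rfloor$. For $1\le i\le n$, divide the positions $1,\dots,2^n$ into consecutive sets $I$ of size $2^i$, and let $\Delta_i$ be the sum of the dimensions of the spaces $\mathcal V_I$. Two adjacent spaces share $2^{i-1}$ dimensions, so $\Delta_{i+1}\le\Delta_i-2^n/4$. Moreover, $\Delta_n\ge2^n/2$. Therefore

$$\sum_hw_h\ge\Delta_1\ge(n+1)2^n/4\ge\tfrac18\,q\log_2q.\qquad∎$$

**Corollary 1.** *Consider a string or ring with $N\ge q+2$. Among the solutions of Problem 1 of width $c$,*

$$\min n_{\max}=\Theta\big(q^{1/(\lfloor c/2\rfloor+1)}\big),\qquad \min n_{\rm av}=\Theta\big(q^{1/(c+1)}\big)$$

*as $q\to\infty$, with constants depending only on $c$ and $\beta$. Without a limit on the width, both minima are $\Theta(\log q)$, with constants depending only on $\beta$. For identical or minimum-phase agents, the same estimates give the worst case over all rooted graphs.*

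*Proof.* The upper bounds are given by Theorem 1. A string or ring contains $\lfloor(N-2)/q\rfloor$ segments whose positions $1,\dots,q$ are disjoint. These positions cover at least $N/4$ agents. Apply Theorem 2 to each segment, and recall that $w_h$ exceeds the controller order by at most $\beta$. ∎

**Remark 2.** For $c=1$, some controller must have order proportional to $q$, although neither robustness nor diffusive coupling is assumed. To this extent, the dimension count of the internal model principle survives with one signal per link. It fails as soon as a second signal is available.

## VI. Non-identical Agents with Unstable Zeros

Theorem 1 does not cover non-identical agents with unstable zeros on branching graphs. The next result shows that this case obeys a different law.

**Theorem 3.** *(i) For each $c\ge1$, Problem 1 has a solution of width $c$ with $n_{\max}\le\beta+c+q/c$.*

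*(ii) Let $\mathcal G$ be a directed tree rooted at agent 1, and let $(j,j')$ be an edge with $j\ne1$. Consider the agents reached from $j$ by paths that begin with this edge and have at most $\rho$ edges. Suppose that together they have at least $q$ distinct unstable zeros. Then every solution of width $c$ satisfies*

$$(\min\{c,w\}+1)\,\rho\,w\ \ge\ q,\qquad\text{where } w=n_{\max}+\beta .$$

*Proof.* (i) We use a functional observer in the sense of [8] at every agent. Let $\nu=\lceil q/c\rceil$. Agent 1 sends the signals $s^{i\nu}$, $0\le i<c$, along a spanning tree, and each agent passes them on through $1/p$. An agent $k$ at depth $h\ge1$ receives $s^{i\nu}/p^{h-1}$. Since $c\nu\ge q$, we can write

$$a_kp^{h+\nu-2}/b_k=\sum_{i=0}^{c-1}P_i\,s^{i\nu}\quad\text{in }\mathcal M,\qquad\deg P_i<\nu .$$

The single-output filter $[P_0\;\cdots\;P_{c-1}]/p^{\nu-1}$ has at most $\nu-1<q/c$ states and produces $a_k/b_k$. Lemma 1 completes the proof.

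(ii) Set the local signals to zero. If $c\le w$, let $f$ be the steady state of the message on $(j,j')$. Otherwise let $f$ be the steady state of $(x_j,z_j)$, which determines this message. In both cases $f$ has at most $\min\{c,w\}$ entries.

For each agent $k$ under consideration, let $W_k$ be the transfer function from these variables to $C_k^ex_k$. It is realized by the cascade along the path to $k$. The closed-loop matrix is block triangular, so the cascade is Hurwitz by P1). Its characteristic polynomial $\pi_k$ has degree at most $\rho w$. By P2), $\pi_k\cdot(1,-W_k)$ is a relation of $f$, of degree at most $\rho w$.

The plant equations give $C_k^ex_k=(b_k/a_k)(u_k+F_kx_k)$. The transfer function to $u_k+F_kx_k$ is stable, and $a_k$ is Hurwitz. So $W_k$ vanishes at every unstable zero of agent $k$.

Choose a maximal independent set of these relations. If the asserted inequality fails, their degrees add up to less than $q$. Lemma 3(i) then yields a polynomial vector $(\xi_0,\xi')$ of degree less than $q$ with $\xi_0\ne0$ and $\xi_0=W_k\xi'$ for all $k$ under consideration. Thus $\xi_0$ has $q$ distinct roots, a contradiction. ∎

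**Example 2.** Take the edges $(1,2)$ and $(2,3)$, and attach $q$ leaves to agent 3. Let leaf $k$ have the transfer function $(s-\sigma_k)/(s+1)^2$, where the $\sigma_k>0$ are distinct and are not eigenvalues of $S$. Theorem 3(ii) with $\rho=2$ gives

$$w\ge\frac{q}{2(c+1)}\qquad\text{and}\qquad 2w(w+1)\ge q .$$

Theorem 3(i) with $\min\{c,\lceil\sqrt q\rceil\}$ signals matches these bounds up to a constant. So for fixed $\beta\ge2$, the worst case of $\min n_{\max}$ over all rooted graphs and all agents is $\Theta(q/c+\sqrt q)$, uniformly in $c$.

The zeros $\sigma_k$ may be arbitrarily close to each other. If all agents were identical, or if the same agents were arranged on a string, $O(\log q)$ states and signals would suffice by Theorem 1.

## VII. Conclusion

For cooperative tracking by linear time-invariant regulators on long strings and rings, we have determined the exponents at which communication can be traded for controller order. For identical or minimum-phase agents, these graphs are the worst rooted graphs. Distinct unstable zeros on a directed tree make the problem substantially harder.

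Several limitations remain. The constants in Theorems 1 and 2 depend differently on $c$, so the bounds need not match when $c$ grows with $q$ more slowly than $\log q$. The regulators depend on the position of each agent in a spanning tree and on exact filter coefficients. We have not bounded their gains or their sensitivity to noise and delays, which is a concern for the usual reference generators as well [19]. The optimal order under such bounds, and the exponents for agents with several regulated outputs, are not determined here.
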